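\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hd}{\widehat{\delta}}

\title{A Short Proof of the Satchidanandan--Dahleh Theorem on Energy Storage Markets with Costs Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parked Electric Vehicles (EVs) can store energy for the grid, but their departure deadlines are random and privately known. Satchidanandan and Dahleh designed a mechanism that elicits both the distributions and the realizations of these deadlines. Their main theorem concerns independent deadlines, long-run average utilities, and a sufficiently large cost of missing a deadline. It states that truthful bidding is dominant and individually rational, and that under a nondegeneracy condition every dominant strategy is essentially truthful and the outcome is efficient. We give a short proof of all four assertions. Its core is one inequality about a single day, averaged over days. As in the original, deadline probabilities are bounded away from zero and the optimal cost is bounded above. We also assume a lower bound on costs. The original proof uses this bound tacitly, and we show that the theorem fails if it is omitted. Finally, we remove the nondegeneracy condition from the efficiency assertion.
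\end{abstract}

\section{Introduction}

An Independent System Operator (ISO) that leases EV batteries must schedule generation a day ahead, before the drivers know when they will leave. It therefore asks each EV for the distribution of its deadline in advance, and for the deadline itself every morning. Either answer can be false. The mechanism of \cite{SD} combines a Vickrey--Clarke--Groves (VCG) payment with a test that compares the daily reports against the announced distribution.

The main difficulty in analyzing this mechanism is that an EV can raise its VCG payment by announcing a false distribution, and then arrange its reports to pass the test. One must show that the deadlines it misses in doing so cost more than the payment gained. The next example shows how to compare these two quantities directly.

\begin{example}
Let a day have three periods, and let a single EV with deadline distribution $(0.3,0.3,0.4)$ announce $(0.2,0.5,0.3)$. Suppose that the ISO's optimal plan for this announcement costs $v(1)=9$, $v(2)=4$ or $v(3)=0$, according to the reported deadline. Its expected cost is $3.8$ under the announced distribution and $3.9$ under the true one. The ISO could have used this plan had it been told the truth, so the lie lowers the computed optimal cost by at most $0.1$. This bounds the EV's gain per day.

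If the reports pass the test, then $0.1$ is also the long-run average of $v(\text{deadline})-v(\text{report})$. Since $v$ is decreasing, this difference is positive only when the EV stays past its deadline, and it never exceeds $9$. The EV thus gains at most $9$ per missed deadline, and the lie is unprofitable if a missed deadline costs more than $9$.
\end{example}

We show that this calculation works in general. The function $v$ is always nonincreasing, for otherwise the ISO's plan could be improved. With the bounds on probabilities and costs stated in Section~\ref{sec:model}, this yields Theorem~1 of \cite{SD} for the same mechanism, with an explicit threshold on the cost of a missed deadline. The whole proof is in Appendices~\ref{app:thm} and~\ref{app:lem}. The only outside results it uses are Hoeffding's inequality, the Borel--Cantelli lemma and the strong law of large numbers.

\noindent\textbf{Notation:} We write $[T]=\{1,\dots,T\}$. The subscript $-i$ deletes the $i$th coordinate, and $(t,\bx_{-i})$ has $t$ in that coordinate. A superscript $\infty$ denotes an entire sequence, and $\one$ denotes an indicator. A property holds on \emph{almost all days} if it fails on $o(L)$ of the first $L$ days.

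\section{Related Work}

The proof in \cite{SD} rests on four lemmas. Two concern the penalty. A third builds a randomized policy from a coupling to show that the optimal cost is monotone under stochastic dominance. A fourth introduces a one-sided distance between distributions, proves a Lipschitz estimate through an auxiliary distribution, and separately bounds the frequency of missed deadlines by that distance. Dominance then follows in three cases, and uniqueness by two contradiction arguments, one involving iterated Ces\`aro means. Our proof needs no coupling, no order or distance on distributions, and no case distinction on the bid.

The same authors later treated general two-stage repeated games \cite{SD2}, by an argument based on joint distributions of types and reports, and this was applied to demand response in \cite{SRD}. That result does not contain the present theorem: its mechanism also tests joint frequencies, and truthfulness is shown to be optimal only against non-bankrupting opponents. Two-stage mechanisms without repetition, which have weaker incentive guarantees, are studied in \cite{ISS,SMR}.

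Several of our ingredients are borrowed. From \cite{SD} we take the accounting identity for the utility, the observation that infinitely many penalties are ruinous, the conditional cost $v$, and the devices of reusing a plan under another distribution and of pretending that an EV leaves early. We treat the truthful EV's penalty with a Hoeffding bound, as in \cite{SD2}. Frequency tests with shrinking tolerance go back at least to \cite{Radner,RY}. Averaging a pointwise inequality over pairs with known marginals is the easy half of Kantorovich duality, and related reasoning is familiar from cyclical monotonicity \cite{Rochet} and quota mechanisms \cite{JS,BK}. Our contribution is to pretend an early departure at just \emph{one} report profile. Optimality then gives a pointwise inequality, which replaces both the monotonicity lemma and the Lipschitz lemma of \cite{SD}.

\section{Problem Formulation}\label{sec:model}

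We recall the model of \cite{SD} in lighter notation. There are $n$ EVs, each day has $T$ periods, and the daily demand $\mathbf d\in\mathbb R^T$ is fixed.

\subsection{EV Deadlines}

Fix $\epsilon>0$, and let $\Theta$ be the set of distributions on $[T]$ that give every point mass at least $\epsilon$. The deadlines $\delta_i(1),\delta_i(2),\dots$ of EV $i$ are independent and identically distributed (IID) with law $\theta_i\in\Theta$, and they are independent across EVs. For $\bphi\in\Theta^n$, let $\mathbb P_{\bphi}$ be the product law on $[T]^n$ and $\E_{\bphi}$ its expectation.

\subsection{Storage Policies and Costs}

A storage policy $\bpi$ assigns to each profile $\bx\in[T]^n$ of reported deadlines, possibly at random, storage levels $\pi_j(t,\bx)\in[0,B_j]$ for all EVs $j$ and times $t$. Batteries start empty, so $\pi_j(0,\bx)=0$. The policy is \emph{implementable} if $\pi_j(t,\bx)=\pi_j(x_j,\bx)$ whenever $t\ge x_j$.

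A \emph{plan} consists of a dispatch $\mathbf g\in\mathbb R^T_{\ge0}$ and an implementable policy. The reserves supply the mismatch
\[
g_s(t)=d(t)-g(t)+\sum_j\big[\pi_j(t,\bx)-\pi_j(t-1,\bx)\big].
\]
Let $c^g$ and $c^s$ be the production costs of the generator and the reserves, where $+\infty$ marks infeasibility. The cost of the plan at $\bx$ is
\[
\beta(\bx,\mathbf g,\bpi)=c^g(\mathbf g)+\E\Big[c^s(\mathbf g_s)-\sum_j\pi_j(x_j,\bx)\Big],
\]
the expectation being over the policy's randomness.

\subsection{The ISO's Objective}

Given bids $\bphi\in\Theta^n$, the ISO selects a plan $(\mathbf g^*(\bphi),\bpi^*(\bphi))$ that minimizes $\E_{\bphi}\beta$. Let $q^*(\bphi)$ be the minimum, and let $q^*(\bphi_{-i})$ be the optimal value without EV $i$. As in \cite{SD}, minimizers exist, these values are finite, and for some constant $\overline Q$,
\begin{equation}\label{upper}
q^*(\bphi)\le\overline Q\quad\text{for all }\bphi\in\Theta^n.
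\end{equation}
Define the cost of the selected plan, and its conditional mean given the report of EV $i$, by
\begin{align*}
V_{\bphi}(\bx)&=\beta(\bx,\mathbf g^*(\bphi),\bpi^*(\bphi)),\\
v_{i,\bphi}(t)&=\E_{\bphi_{-i}}V_{\bphi}(t,\bx_{-i}).
\end{align*}
Both are finite because every profile has positive probability, and $q^*(\bphi)=\sum_t\phi_i(t)v_{i,\bphi}(t)$. We assume that for some constant $\underline Q$,
\begin{equation}\label{lower}
v_{i,\bphi}(t)\ge\underline Q\quad\text{for all }i,\ \bphi,\ t.
\end{equation}
This holds whenever the production costs are bounded below. If they are nonnegative, one can take $\underline Q=-\sum_jB_j$.

Condition \eqref{lower} is not listed in \cite{SD}, but it is used there. The Lipschitz constant in the proof of Lemma~3 of that paper is $2\sqrt T\sup_{\bphi}\|v_{i,\bphi}\|_2$, and its finiteness implies \eqref{lower}. Appendix~\ref{app:ex} shows that the theorem is false under \eqref{upper} alone.

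\subsection{The Market Process and the EVs' Objective}

Before day $1$, each EV $i$ bids some $\phi_i\in\Theta$, and the plan selected for $\bphi$ is used every day. At the start of day $l$, the EV learns $\delta_i(l)$ and reports some $\hd_i(l)\in[T]$. It leaves at the reported time with the charge $h_i(l)\ge0$ that the policy prescribes. The EV is \emph{late} if $\hd_i(l)>\delta_i(l)$. Its cost for the day is $J_m$ if it is late, and $-h_i(l)$ otherwise. Its utility $u_i(l)$ is its payment minus its cost, and it seeks to maximize
\[
U_i=\liminf_{L\to\infty}\frac1L\sum_{l=1}^Lu_i(l).
\]

\section{The Mechanism and Its Guarantees}

Each day, EV $i$ receives the sum of the following two payments from \cite{SD}. Let $\overline h_i$ be its expected departure charge under $\bpi^*(\bphi)$ when the reports have law $\mathbb P_{\bphi}$.

\subsection{The Day-Ahead Payment}

The expected cost of all parties other than EV $i$ is $q^*(\bphi)+\overline h_i$, so the VCG payment is
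\begin{equation}\label{pDA}
p_i^{DA}=q^*(\bphi_{-i})-q^*(\bphi)-\overline h_i.
\end{equation}

\subsection{The End-of-the-Day Settlement}

Fix $\gamma>1/2$ and nonnegative sequences $r$ and $J_p$ such that $r(l)\to0$, $J_p(l)/l\to\infty$, and $r(l)\ge\sqrt{\gamma\ln l/l}$ for all large $l$. EV $i$ \emph{fails the test} on day $l$, an event denoted by $E_i(l)$, if
\[
\max_{t\in[T]}\bigg|\frac1l\sum_{k=1}^l\one_{\{\hd_i(k)=t\}}-\phi_i(t)\bigg|\ge r(l).
\]
The settlement is
\begin{equation}\label{pS}
p_i^S(l)=\overline h_i-h_i(l)-J_p(l)\one_{E_i(l)}.
\end{equation}

Informally, the settlement cancels the value of the charge, and the test forces the reports to have frequencies $\phi_i$. All that remains for the EV is to trade a lower $q^*(\bphi)$ against late days, as in Example~1.

To state the theorem, let $U_i^\circ$ be the utility of EV $i$ when it instead bids $\theta_i$ and reports $\delta_i^\infty$, the other EVs' bids and reports being unchanged. The random draws of the policies in $U_i$ and $U_i^\circ$ may be any two sequences. Call a bid $\phi_i$ \emph{tying} if, for almost every $\delta_i^\infty$ and every choice of the other bids, the other reports and the draws, some $\hd_i^\infty$ gives $U_i=U_i^\circ$. Call $\theta_i$ \emph{nondegenerate} if for each $\phi_i\ne\theta_i$ in $\Theta$ there is a $\bphi_{-i}$ with $q^*(\phi_i,\bphi_{-i})\ne q^*(\theta_i,\bphi_{-i})$. These are the two hypotheses of the uniqueness statement in \cite{SD}.

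\begin{theorem}[{\cite[Theorem 1]{SD}}]\label{thm}
Assume \eqref{upper} and \eqref{lower}, and let
\[
J_m>K:=(\overline Q-\underline Q)/\epsilon.
\]
For every $i$ and $\theta_i\in\Theta$ there is a set $\mathcal E_i$ of deadline sequences, of probability zero under $\theta_i$, such that the following hold.
\begin{enumerate}
\item \emph{Dominance.} If $\delta_i^\infty\notin\mathcal E_i$, then $U_i^\circ\ge U_i$ for all bids, all report sequences and all draws.

\item \emph{Uniqueness.} If $\theta_i$ is nondegenerate and $\phi_i$ is tying, then $\phi_i=\theta_i$. Moreover, for $\delta_i^\infty\notin\mathcal E_i$, any reports that give $U_i=U_i^\circ$ with this bid satisfy $\hd_i(l)=\delta_i(l)$ on almost all days.

\item \emph{Individual rationality.} If $\delta_i^\infty\notin\mathcal E_i$, then $U_i^\circ\ge0$ for all bids and reports of the other EVs and all draws.

\item \emph{Efficiency.} Suppose that for every $i$, $\theta_i$ is nondegenerate, $\phi_i$ is tying, and the reports give $U_i=U_i^\circ$ almost surely. Then, almost surely,
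\begin{equation}\label{eff}
\lim_{L\to\infty}\frac1L\sum_{l=1}^LV_{\bphi}(\widehat{\bdel}(l))=q^*(\bth).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

\section{Extensions}

Nondegeneracy can fail, for instance when an EV's presence in the last period is of no value to the grid. False bids can then be tying. They turn out to do no harm.

\begin{proposition}\label{prop}
Assume \eqref{upper}, \eqref{lower} and $J_m>K$. If every EV submits a tying bid and its reports give $U_i=U_i^\circ$ almost surely, then \eqref{eff} holds almost surely, whether or not the $\theta_i$ are nondegenerate.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

\section{Conclusion}

Under an optimal plan, a later reported deadline never raises the day's cost. With costs bounded as in \eqref{upper} and \eqref{lower}, it follows that an EV can gain at most $K$ per missed deadline. This one estimate gives dominance when $J_m>K$, and its equality case leads to the uniqueness and efficiency statements.

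\appendices

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

We need one lemma, which is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem}
For every $\bphi\in\Theta^n$, the function $V_{\bphi}$ is nonincreasing in each coordinate. Under \eqref{upper} and \eqref{lower}, for all $i$ and all $s,t\in[T]$,
\begin{equation}\label{oneday}
v_{i,\bphi}(s)-v_{i,\bphi}(t)\le K\one_{\{t>s\}}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Adding \eqref{pDA} and \eqref{pS} and subtracting the EV's cost gives
\begin{align}
u_i(l)={}&q^*(\bphi_{-i})-q^*(\bphi)-J_p(l)\one_{E_i(l)}\nonumber\\
&-(J_m+h_i(l))\one_{\{\hd_i(l)>\delta_i(l)\}}.\label{account}
\end{align}

Hoeffding's inequality \cite{Hoeffding} states that the mean of $l$ IID indicators differs from its expectation by at least $r$ with probability at most $2e^{-2lr^2}$. For large $l$, a truthful EV therefore fails the test on day $l$ with probability at most $2Tl^{-2\gamma}$, which is summable. By the Borel--Cantelli lemma, the set $\mathcal E_i$ of deadline sequences on which it fails infinitely often has probability zero. Fix $\delta_i^\infty\notin\mathcal E_i$. Then \eqref{account} gives
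\begin{equation}\label{truth}
U_i^\circ=q^*(\bphi_{-i})-q^*(\theta_i,\bphi_{-i}).
\end{equation}

\emph{Statement 1.} Take any bids, reports and draws. A failure on day $L$ contributes $-J_p(L)/L$ to the average over the first $L$ days, so infinitely many failures give $U_i=-\infty<U_i^\circ$. Suppose then that there are finitely many. Since $r(l)\to0$, the reports have limiting frequencies $\phi_i$, and the true deadlines have limiting frequencies $\theta_i$. Hence, for every $f:[T]\to\mathbb R$,
\begin{equation}\label{avg}
\frac1L\sum_{l=1}^L\big[f(\delta_i(l))-f(\hd_i(l))\big]\to\sum_t\big[\theta_i(t)-\phi_i(t)\big]f(t).
\end{equation}
Define the gain from the bid and the frequency of late days by
\begin{align*}
G&=q^*(\theta_i,\bphi_{-i})-q^*(\bphi),\\
m&=\limsup_{L\to\infty}\frac1L\sum_{l=1}^L\one_{\{\hd_i(l)>\delta_i(l)\}}.
\end{align*}
The plan selected for $\bphi$ is also available for the bids $(\theta_i,\bphi_{-i})$, where its expected cost is $\sum_t\theta_i(t)v_{i,\bphi}(t)$. This gives the first inequality in
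\begin{equation}\label{gain}
G\le\sum_t\big[\theta_i(t)-\phi_i(t)\big]v_{i,\bphi}(t)\le Km,
\end{equation}
and the second is \eqref{oneday} averaged over days using \eqref{avg}. As $h_i(l)\ge0$, equations \eqref{account}, \eqref{truth} and \eqref{gain} yield
\begin{equation}\label{master}
U_i^\circ-U_i\ge J_m\,m-G\ge(J_m-K)\,m\ge0.
\end{equation}

\emph{Statement 2.} If $U_i=U_i^\circ$, then there are finitely many failures, and \eqref{master} forces $m=0$ and $G=0$. A tying bid therefore satisfies
\begin{equation}\label{tie}
q^*(\phi_i,\bphi_{-i})=q^*(\theta_i,\bphi_{-i})\quad\text{for all }\bphi_{-i},
\end{equation}
and nondegeneracy gives $\phi_i=\theta_i$. Next, all $s,t\in[T]$ satisfy
\[
\one_{\{t\ne s\}}\le s-t+T\one_{\{t>s\}}.
\]
Put $s=\delta_i(l)$ and $t=\hd_i(l)$ and average over days. The right side tends to zero, by \eqref{avg} with $f(t)=t$ and because $m=0$. So the reports are true on almost all days.

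\emph{Statement 3.} A plan for the other EVs extends, at the same cost, to a plan that ignores EV $i$ and keeps its battery empty. Hence \eqref{truth} is nonnegative.

\emph{Statement 4.} By statement 2, $\bphi=\bth$, and almost surely $\widehat{\bdel}(l)=\bdel(l)$ on almost all days. Since $V_{\bth}$ is bounded, the average in \eqref{eff} differs by $o(1)$ from the average of $V_{\bth}(\bdel(l))$. By the strong law of large numbers, the latter tends almost surely to $\E_{\bth}V_{\bth}=q^*(\bth)$.
\end{proof}

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
Let $\by\le\bx$ coordinatewise. Change $\bpi^*(\bphi)$ at the single profile $\bx$, so that it does there what it does at $\by$. The storage level of EV $j$ is then constant from time $y_j\le x_j$ onward. Thus the new policy is implementable, and its cost at $\bx$ is $V_{\bphi}(\by)$. The expected cost changes by $\mathbb P_{\bphi}(\bx)[V_{\bphi}(\by)-V_{\bphi}(\bx)]$, which is nonnegative by optimality. Since $\mathbb P_{\bphi}(\bx)>0$, we get $V_{\bphi}(\bx)\le V_{\bphi}(\by)$.

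Consequently $v=v_{i,\bphi}$ is nonincreasing, which proves \eqref{oneday} for $t\le s$. For $t>s$, the bounds \eqref{lower} and \eqref{upper} give
\[
v(s)-v(t)\le v(s)-\underline Q\le\frac1\epsilon\sum_{\tau}\phi_i(\tau)\big[v(\tau)-\underline Q\big]\le K.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
Write $V=V_{\bphi}$, and work on the almost sure event that $\delta_i^\infty\notin\mathcal E_i$ and $U_i=U_i^\circ$ for all $i$. For each $i$ we have $m=G=0$, so by \eqref{avg} and \eqref{gain} the differences $v_{i,\bphi}(\delta_i(l))-v_{i,\bphi}(\hd_i(l))$ average to zero. They take finitely many values and are nonpositive on almost all days, so they vanish on almost all days. On such a day, the function $V(\delta_i(l),\cdot)-V(\hd_i(l),\cdot)$ of $\bx_{-i}$ has mean zero under $\mathbb P_{\bphi_{-i}}$, and by Lemma~\ref{lem} it does not change sign. Since $\mathbb P_{\bphi_{-i}}$ has full support,
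\begin{equation}\label{same}
V(\hd_i(l),\cdot)=V(\delta_i(l),\cdot)\quad\text{on almost all days}.
\end{equation}

Applying \eqref{same} to one coordinate at a time gives $V(\widehat{\bdel}(l))=V(\bdel(l))$ on almost all days. The limit in \eqref{eff} is therefore $\E_{\bth}V$ almost surely. Averaging \eqref{same} over days gives $\sum_t\phi_i(t)V(t,\cdot)=\sum_t\theta_i(t)V(t,\cdot)$ for each $i$, whence $\E_{\bth}V=\E_{\bphi}V=q^*(\bphi)$. Finally, \eqref{tie} was derived without nondegeneracy, and applying it to one coordinate at a time gives $q^*(\bphi)=q^*(\bth)$.
\end{proof}

\section{The Lower Bound Cannot Be Omitted}\label{app:ex}

We construct a system that meets every assumption except \eqref{lower}, and in which, for every $J_m$, statement 1 fails for some $\theta\in\Theta$.

Take $n=1$, $T=3$, $B_1=1$, $\epsilon=1/4$ and $\mathbf d=0$. Give a distribution $\phi$ the coordinates $a=\phi(1)-1/4$ and $b=\phi(1)+\phi(2)-1/2$, so that $\Theta=\{0\le a\le b\le1/4\}$. Put $s_0=0$ and $s_k=1/k$ for integers $k\ge1$, and define the affine functions
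\begin{align*}
A_k(\phi)&=s_k^2+2(1-s_k)b+ka\\
&=2b-b^2+(b-s_k)^2+ka.
\end{align*}
Write $A_k(\phi)=\sum_t\phi(t)w_k(t)$. Then $w_k(1)-w_k(2)=k$ and $w_k(2)-w_k(3)=2(1-s_k)$, so $w_k$ is nonincreasing. For $k\ge0$ set
\begin{align*}
c^g(2k,0,0)&=0,\\
c^s(-2k,0,0)&=w_k(1),\\
c^s(1-2k,-1,0)&=w_k(2),\\
c^s(1-2k,0,-1)&=w_k(3),
\end{align*}
and let all other values be $+\infty$.

Under the dispatch $(2k,0,0)$, the storage sequences of finite cost are $(0,0,0)$, $(1,0,0)$ and $(1,1,0)$. They require a report of at least $1$, $2$ and $3$ respectively, and each leaves the EV empty. The least cost at report $t$ is thus $w_k(t)$, and $q^*(\phi)=\min_kA_k(\phi)$. This minimum is attained on $\Theta$: if $a>0$ then $A_k(\phi)\to\infty$, and if $a=0$ we use the compactness of $\{s_k:k\ge0\}$. Also $0\le q^*\le A_0\le1/2$, and the optimal cost without the EV is $\min_kw_k(1)=1$.

Given $J_m$, choose $k>\max\{J_m,4\}$. Then choose $a\in(0,1/k]$ so small that $ka\le(s_j-s_k)^2$ for all $j\ne k$. Let $\theta$ and $\phi$ have coordinates $(a,1/k)$ and $(0,1/k)$. Then $q^*(\theta)-q^*(\phi)=ka$.

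Let an EV with distribution $\theta$ bid $\phi$. Whenever its deadline is $1$, it reports $2$ with probability $a/\theta(1)$, independently across days. Otherwise it reports the truth. Its reports are IID with law $\phi$, so almost surely it fails the test finitely often and is late on a fraction $a$ of the days. By \eqref{account} and \eqref{truth}, neither of which uses \eqref{lower}, we have $U_1-U_1^\circ=(k-J_m)a>0$ almost surely.

\end{document}
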